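\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\iQ}{\iint_{\Omega_T}}
\newcommand{\iS}{\iint_{\Sigma}}

\title[The inviscid limit of fast exit problems]{The inviscid limit of fast exit problems with saturating mobilities: relaxation and door capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal control model for the evacuation of a room due to Burger, Di Francesco, Markowich and Wolfram. They proved existence of minimizers for positive noise $\sigma$, and left open both the case $\sigma=0$ with open doors and the $\Gamma$-convergence as $\sigma\to0$. We settle the two questions on bounded Lipschitz domains in any dimension, for continuous running costs and for Lipschitz mobilities which are positive exactly between vacuum and a maximal density. No convexity or concavity is assumed. In the limit the Lagrangian is replaced by its convex envelope, and the Robin condition at the doors becomes a capacity constraint on the outflow. Without the envelope, minimizers may fail to exist. When the capacity is binding we bound the cost of the noise from below, assuming a Lipschitz running cost, finite initial entropy and a mobility vanishing at most quadratically at vacuum. The bound has order $\sigma^2\log(1/\sigma)$ for the mobility $\rho(1-\rho)$ and order $\sigma$ for the mobility $\rho(1-\rho)^2$ of the Hughes model. Both orders are attained in a corridor with a suitable running cost.
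\end{abstract}

\maketitle

\section{Introduction}

\noindent The speed at which a crowd can leave a room is limited by congestion in the interior and by the doors. Burger, Di Francesco, Markowich and Wolfram \cite{BDMW} combined the two effects in an optimal control problem. The density $\rho$ and the controlled flux $j$ minimize
\[
\frac12\int_0^T\!\!\int_\Omega\Big(\frac{|j|^2}{H(\rho)}+E(\rho)\Big)\,dx\,dt
\qquad\text{subject to}\qquad
\partial_t\rho+\Div j=\frac{\sigma^2}{2}\Delta\rho ,
\]
and the outflow through the doors equals $\beta\rho$. For $\sigma>0$, convex $E$ and dimension at most two they proved that a minimizer exists. They also proved uniqueness for concave $H$ and strictly convex $E$, see \cite[Theorems 3.7 and 3.8]{BDMW}.

\noindent The connection with the model of Hughes \cite{H}, however, is made at $\sigma=0$, with open doors and with a mobility that is not concave. Two problems on this regime are raised in \cite[Remarks 3.9 and 3.10]{BDMW}, already for concave $H$ and convex $E$. One is existence for $\sigma=0$ and $\beta>0$. The other is the upper bound inequality for the $\Gamma$-limit as $\sigma\to0$. We are not aware of a solution to either. The related work falls into three groups:
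\begin{enumerate}
\item \textit{Small noise limits of Schr\"odinger problems} (cf. \cite{Le,BM}). The abstract theory of \cite{MTV} includes transport distances with concave mobility \cite{DNS} on convex domains. Mass is conserved in these problems.
\item \textit{Mean field games and control with small or no noise.} Vanishing viscosity is studied in \cite{CR,TZ}, and in \cite{GM} for a game of Hughes type on the torus. A stationary first order game with a one-way exit of unlimited capacity is analyzed in \cite{AAG}.
\item \textit{Controlled viscous conservation laws.} The closest result is that of Bellettini, Bertini, Mariani and Novaga \cite[Theorem 2.1 and Corollary 2.2]{BBMN}. They find the $\Gamma$-limit of the kinetic cost on the real line, with no running cost and no prescribed initial datum. The replacement of a mobility by its concave envelope is already contained in their formula.
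\end{enumerate}

\noindent An evacuation problem adds two difficulties. The door condition involves the trace of $\rho$, over which the inviscid cost has no control. Moreover, a recovery sequence has to start from the given initial datum, which may contain empty and fully packed regions where the mobility vanishes.

\noindent Here we determine the $\Gamma$-limit in the weak $L^2$ topology, on bounded Lipschitz domains in any dimension (Theorem \ref{t:gamma}). The mobility is any Lipschitz function which is positive on $(0,1)$ and zero elsewhere. The running cost is continuous, the initial datum takes values in $[0,1]$, and $\beta\ge0$ is bounded and measurable. The limit is a convex problem, in which the door condition reads
\[
0\le j\cdot n\le\beta .
\]
It has a minimizer, and viscous minimizers converge weakly to inviscid ones along subsequences (Theorem \ref{t:exist}). For concave $H$ and convex $E$ the cost is unchanged in the limit, which answers both questions of \cite{BDMW}. Under the additional assumption \ref{a:ent} below, a binding door forces an error in the optimal value whose order is set by the decay of $H$ at the maximal density (Theorem \ref{t:rate}). Examples show that this order cannot be increased. We do not prove a matching upper bound for arbitrary data.

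\noindent The main tool is an $L^1$ estimate for the state equation with the control $w=j/\sqrt{H(\rho)}$ held fixed. It is uniform in $\sigma$, and it turns approximate solutions into exact ones at no kinetic cost. This deals with the doors and the initial datum at the same time.

\noindent Section \ref{s:model} describes the viscous model and its limit. The general results are proved in Section \ref{s:analysis}. In Section \ref{s:corridor} we solve a corridor problem explicitly, and use it to show that relaxation is necessary and that the lower bound on the error is sharp.

\section{Mathematical Modeling}\label{s:model}

\noindent This section fixes the notation and explains the limit problem. We scale the maximal density to one and write
\[
\eps=\sigma^2/2,\qquad \Omega_T=(0,T)\times\Omega,\qquad \Sigma=(0,T)\times\partial\Omega .
\]
The outer unit normal of $\Omega$ is $n$.

\subsection{Fast Exit with Noise}
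In the momentum formulation of \cite{BDMW} one minimizes the integral over $\Omega_T$ of
\[
L(\rho,j)=\frac12K(j,\rho)+\frac12E(\rho),\qquad
K(j,\rho)=\begin{cases}|j|^2/H(\rho)&\text{if }H(\rho)>0,\\ 0&\text{if }H(\rho)=0,\ j=0,\\ +\infty&\text{if }H(\rho)=0,\ j\ne0,\end{cases}
\]
subject to
\begin{equation}\label{e:state}
\partial_t\rho+\Div j=\eps\Delta\rho\ \text{ in }\Omega_T,\qquad
(j-\eps\nabla\rho)\cdot n=\beta\rho\ \text{ on }\Sigma,\qquad \rho(0)=\rho_0 .
\end{equation}
We set $L=+\infty$ for $\rho\notin[0,1]$. The exit rate $\beta=\beta(t,x)\ge0$ vanishes on walls. In \cite{BDMW} it is a constant on the doors.

\subsection{The Relaxed Cost}
When the noise is weak, the crowd can split into fine layers with different densities and fluxes. The resulting cost will be $L^{**}$, the largest lower semicontinuous convex function below $L$. It is explicit in two cases:
\begin{itemize}
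\item If $H$ is concave and $E$ is convex on $[0,1]$, then $L$ is convex and $L^{**}=L$.
\item If $E$ is affine, then $L^{**}$ is obtained from $L$ by replacing $H$ with its concave envelope $\hat H$ on $[0,1]$. Indeed, the replacement produces a lower semicontinuous convex function, and it does not change the Legendre transform
\[
L^*(q,p)=\max_{0\le\rho\le1}\Big(q\rho+\frac12H(\rho)|p|^2-\frac12E(\rho)\Big).
\]
\end{itemize}

\subsection{The Mobility of the Hughes Model}
The choice linked in \cite{BDMW} to the Hughes model is $H(\rho)=\rho(1-\rho)^2$ and $E(\rho)=\alpha\rho$. The tangent to $H$ at $1/2$ is $(1-\rho)/4$. Hence $\hat H=H$ on $[0,1/2]$ and $\hat H=(1-\rho)/4$ on $[1/2,1]$. Wherever $L$ is finite, this gives
\begin{equation}\label{e:hughes}
L(\rho,j)-L^{**}(\rho,j)=\frac12(2\rho-1)_+^2\,K(j,\rho).
\end{equation}
A moving crowd of mean density above $1/2$ is thus charged as a stop-and-go pattern. One part of it stands still at density $1$, and the rest walks at density $1/2$.

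\subsection{Boundary Conditions}
Setting $\eps=0$ in \eqref{e:state} suggests $j\cdot n=\beta\rho$. However, the density in a thin layer along a door can be adjusted to any value in $(0,1)$, at a cost that vanishes with the noise. All that remains of the Robin condition is the range of possible outflows. We shall prove that the limiting constraint is
\begin{equation}\label{e:limit}
\partial_t\rho+\Div j=0\ \text{ in }\Omega_T,\qquad 0\le j\cdot n\le\beta\ \text{ on }\Sigma,\qquad\rho(0)=\rho_0 .
\end{equation}
Flux bounds of this kind are a familiar way to model a bottleneck in a conservation law, cf. \cite{CG}. Here the bound is a consequence of the viscous model.

\section{Analysis of the Inviscid Limit}\label{s:analysis}

\subsection{The State Equation}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain and let $T>0$. The following assumptions are in force for the rest of the paper:
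\begin{enumerate}[label=(A\arabic*)]
\item\label{a:H} $H:\R\to\R$ is Lipschitz, positive on $(0,1)$ and zero elsewhere, and $E\in C([0,1])$.
\item\label{a:data} $\rho_0:\Omega\to[0,1]$ is measurable, and $\beta\in L^\infty(\Sigma)$ is nonnegative.
\end{enumerate}
We use the spaces
\[
V=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*),\qquad X=L^2(\Omega_T;\R\times\R^d).
\]

\begin{definition}[Viscous problem]
Let $\sigma>0$. A pair $(\rho,j)\in X$ is \emph{$\sigma$-admissible} if $\rho\in V$, $0\le\rho\le1$, $\rho(0)=\rho_0$ and
\begin{equation}\label{e:weak}
\langle\partial_t\rho,\psi\rangle+\int_\Omega(\eps\nabla\rho-j)\cdot\nabla\psi+\int_{\partial\Omega}\beta\rho\psi=0
\end{equation}
for all $\psi\in H^1(\Omega)$ and almost every $t$. We set $I_\sigma(\rho,j)=\iQ L(\rho,j)$ for such pairs and $I_\sigma=+\infty$ on the rest of $X$.
\end{definition}

\begin{definition}[Inviscid problem]
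A pair $(\rho,j)\in X$ is \emph{$0$-admissible} if $0\le\rho\le1$ and there is an \emph{outflow} $g\in L^\infty(\Sigma)$ with $0\le g\le\beta$ and
\begin{equation}\label{e:weak0}
\iQ(\rho\,\partial_t\psi+j\cdot\nabla\psi)+\int_\Omega\rho_0\psi(0)=\iS g\psi
\end{equation}
for all $\psi\in C^\infty(\overline{\Omega_T})$ with $\psi(T)=0$. We set $I_0(\rho,j)=\iQ L^{**}(\rho,j)$ for such pairs and $I_0=+\infty$ on the rest of $X$.
\end{definition}

\noindent This is the weak form of \eqref{e:limit}. The outflow is determined by $(\rho,j)$, and by density Lipschitz test functions are allowed. For $\sigma\ge0$ we put $m_\sigma=\inf_XI_\sigma$. Since
\begin{equation}\label{e:coercive}
L(\rho,j)\ge L^{**}(\rho,j)\ge\frac{|j|^2}{2\max H}+\frac12\min E,
\end{equation}
the sublevel sets of $I_\sigma$ are bounded in $X$, uniformly in $\sigma\ge0$.

\noindent As in \cite{BDMW}, we write a flux of finite cost as $j=\sqrt{H(\rho)}\,w$ with $|w|^2=K(j,\rho)$. Conversely, $K(\sqrt{H(\rho)}\,w,\rho)\le|w|^2$ for every $w$. The next lemma rests on the classical $L^1$ contraction argument for coefficients that are H\"older continuous of order $1/2$, cf. \cite{O}.

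\begin{lemma}\label{l:state}
Let $\sigma>0$ and $w\in L^2(\Omega_T;\R^d)$. There is exactly one $\rho$ such that $(\rho,\sqrt{H(\rho)}\,w)$ is $\sigma$-admissible. Suppose that $\rho^*\in V$ satisfies
\begin{equation}\label{e:perturbed}
\langle\partial_t\rho^*,\psi\rangle+\int_\Omega\big(\eps\nabla\rho^*-\sqrt{H(\rho^*)}\,w\big)\cdot\nabla\psi+\int_{\partial\Omega}\beta\rho^*\psi=\int_\Omega f\psi+\int_{\partial\Omega}h\psi
\end{equation}
for all $\psi\in H^1(\Omega)$ and almost every $t$, where $f\in L^2(\Omega_T)$ and $h\in L^2(\Sigma)$. Then
\begin{equation}\label{e:L1}
\max_{0\le t\le T}\|\rho(t)-\rho^*(t)\|_{L^1(\Omega)}\le\|\rho_0-\rho^*(0)\|_{L^1(\Omega)}+\|f\|_{L^1(\Omega_T)}+\|h\|_{L^1(\Sigma)} .
\end{equation}
\end{lemma}

\begin{proof}
For $r\in L^2(\Omega_T)$, the linear problem \eqref{e:weak} with $j=\sqrt{H(r)}\,w$ and $\rho(0)=\rho_0$ has a unique solution in $V$. It is bounded in $V$ independently of $r$, and it depends continuously on $r$ by dominated convergence. The embedding of $V$ into $L^2(\Omega_T)$ is compact by the Aubin--Lions lemma, so Schauder's theorem gives a fixed point $\rho$. Test its equation with $(\rho-1)_+$ and with $\min\{\rho,0\}$. In both cases the term containing $w$ vanishes and the boundary term is nonnegative. Hence $0\le\rho\le1$.

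Let $u=\rho-\rho^*$ and $s_\delta(u)=\max\{-1,\min\{1,u/\delta\}\}$, and let $N_\delta$ be the primitive of $s_\delta$ with $N_\delta(0)=0$. We test the difference of the two equations with $s_\delta(u)$. The boundary term $\beta u s_\delta(u)$ is nonnegative. Since $|\sqrt{H(\rho)}-\sqrt{H(\rho^*)}|^2\le\Lip(H)|u|$, Young's inequality gives
\[
\big(\sqrt{H(\rho)}-\sqrt{H(\rho^*)}\big)w\cdot\nabla u\le\eps|\nabla u|^2+\frac{\Lip(H)}{4\eps}|u||w|^2 .
\]
It follows that
\[
\int_\Omega N_\delta(u(t))\le\int_\Omega N_\delta(u(0))+\|f\|_{L^1}+\|h\|_{L^1}+\frac{\Lip(H)}{4\eps}\iint_{\{0<|u|<\delta\}}|w|^2 .
\]
Letting $\delta\to0$ yields \eqref{e:L1}, which also implies uniqueness.
\end{proof}

\subsection{Existence and Convergence of Minimizers}
By Lemma \ref{l:state}, a competitor only needs to satisfy the constraints up to an error in $L^1$. For a smooth field $Z=(r,J)$ and a bounded function $b$ on $\Sigma$ we measure this error by
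\[
R(Z,b)=\|r(0)-\rho_0\|_{L^1(\Omega)}+\|\partial_tr+\Div J\|_{L^1(\Omega_T)}+\|J\cdot n-\beta b\|_{L^1(\Sigma)} .
\]
We work in the open strip $S=(0,1)\times\R^d$, on which $L$ and $L^{**}$ are finite and continuous.

\begin{lemma}\label{l:smooth}
Let $I_0(\rho,j)<\infty$ and $\eta>0$. There are $Z\in C^\infty(\overline{\Omega_T};S)$ and $b\in C^\infty(\overline{\Omega_T};(0,1))$ with
\[
\|Z-(\rho,j)\|_X\le\eta,\qquad R(Z,b)\le\eta,\qquad\iQ L^{**}(Z)\le I_0(\rho,j)+\eta .
\]
\end{lemma}

\begin{proof}
Let $g$ be the outflow. It equals $\beta$ times a measurable function with values in $[0,1]$. We can therefore choose a smooth $b$ with values in $(0,1)$ and $\|g-\beta b\|_{L^1(\Sigma)}\le\eta/2$.

For small $\delta>0$ set
\[
(\rho_1,j_1,g_1)=(1-2\delta)(\rho,j,g)+2\delta\,(1/2,0,0).
\]
This triple satisfies \eqref{e:weak0} with initial datum $\rho_0^\delta=\delta+(1-2\delta)\rho_0$. By convexity, $\iQ L^{**}(\rho_1,j_1)\le I_0(\rho,j)+O(\delta)$. For densities in $[\delta,1-\delta]$ we have $|L^{**}|\le C_\delta(1+|j|^2)$, so the integral of $L^{**}$ is strongly continuous on the corresponding subset of $X$. It thus suffices, for fixed $\delta$, to find smooth $(r,J)$ with $\delta\le r\le1-\delta$ such that
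\[
(r,\ J,\ r(0),\ \partial_tr+\Div J,\ J\cdot n)\quad\text{is arbitrarily close in $L^2$ to}\quad(\rho_1,\ j_1,\ \rho_0^\delta,\ 0,\ g_1).
\]

Extend $(\rho_1,j_1,g_1)$ by $(\rho_0^\delta,0,0)$ to $t<0$. Convolve in time with a mollifier supported in $(0,\tau)$, and call the result $(\rho_2,j_2,g_2)$. It converges to $(\rho_1,j_1,g_1)$ in $L^2$ as $\tau\to0$. The function $\rho_2$ is smooth in $t$ with values in $L^\infty(\Omega)$, and $\rho_2(0)=\rho_0^\delta$. From \eqref{e:weak0} and density we get
\begin{equation}\label{e:green}
\iQ(j_2\cdot\nabla\psi-\partial_t\rho_2\,\psi)=\iS g_2\psi\qquad\text{for all }\psi\in L^2(0,T;H^1(\Omega)).
\end{equation}
Now extend $\rho_2$ by $1/2$ outside $\Omega$ and mollify in $x$. This gives smooth functions $r$ with values in $[\delta,1-\delta]$ for which $(r,\partial_tr,r(0))$ tends to $(\rho_2,\partial_t\rho_2,\rho_0^\delta)$ in $L^2$.

It remains to show that $(j_2,-\partial_t\rho_2,g_2)$ lies in the closure of the subspace
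\[
\{(J,\Div J,J\cdot n):J\in C^\infty(\overline{\Omega_T};\R^d)\}\subset L^2(\Omega_T;\R^d)\times L^2(\Omega_T)\times L^2(\Sigma).
\]
Let $(G,\psi,\vartheta)$ be orthogonal to this subspace. Compactly supported fields $J$ show that $G=\nabla\psi$, so $\psi\in L^2(0,T;H^1(\Omega))$. Green's formula then gives $\iS(\psi+\vartheta)J\cdot n=0$ for all $J$, that is, $\vartheta=-\psi$ on $\Sigma$. By \eqref{e:green}, $(G,\psi,\vartheta)$ is orthogonal to $(j_2,-\partial_t\rho_2,g_2)$, as required.
\end{proof}

\noindent The passage from $L^{**}$ to $L$ uses the standard lamination of divergence-free fields, cf. \cite{BFL}. We include the proof because $L$ is singular on $\partial S$. Below, $\operatorname{div}$ is the divergence in $y=(t,x)$.

\begin{lemma}\label{l:laminate}
Let $Z\in C(\overline{\Omega_T};S)$ and $\eta>0$. There are $\Phi_k\in C_c^\infty(\Omega_T;\R^{1+d})$ such that $\operatorname{div}\Phi_k=0$, $Z+\Phi_k$ takes values in $S$, $\Phi_k\rightharpoonup0$ in $X$, and
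\[
\limsup_{k\to\infty}\iQ L(Z+\Phi_k)\le\iQ L^{**}(Z)+\eta .
\]
\end{lemma}

\begin{proof}
Let $Y=(0,1)^{1+d}$. For $z\in S$ define
\[
M(z)=\inf\Big\{\int_YL(z+\Phi):\ \Phi\in C_c^\infty(Y;\R^{1+d}),\ \operatorname{div}\Phi=0,\ z+\Phi(Y)\subset S\Big\}.
\]
Then $\frac12\min E\le M\le L$. By translating and dilating $y$, a field $\Phi$ can be copied to any cube with sides parallel to the axes, with the same mean cost.

We claim that $M$ is convex. Let $z=\theta z_1+(1-\theta)z_2$ with $z_1,z_2\in S$ and $0<\theta<1$. Put $\zeta=z_2-z_1$, choose a unit vector $\xi\perp\zeta$, and let $\kappa>0$ be small. Mollifying a step function of mean zero and integrating, we find a smooth $1$-periodic function $P$ with $\theta-1\le P'\le\theta$ and the following property. In each period, $P'=\theta-1$ on an interval of length $\theta-\kappa$, and $P'=\theta$ on an interval of length $1-\theta-\kappa$. Let $\chi\in C_c^\infty(Y;[0,1])$ equal one on an open set of measure at least $1-\kappa$. For $\ell>0$ set
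\[
\psi(y)=\ell\chi(y)P(\xi\cdot y/\ell),\qquad\Phi=(\xi\cdot\nabla_y\psi)\zeta-(\zeta\cdot\nabla_y\psi)\xi .
\]
Then $\operatorname{div}\Phi=0$ and $\Phi=\chi P'(\xi\cdot y/\ell)\zeta+O(\ell)$, where the remainder vanishes wherever $\chi$ is locally constant. For small $\ell$, the field $z+\Phi$ takes values in a fixed compact neighborhood of the segment $[z_1,z_2]$ in $S$. It equals $z_1$ and $z_2$ on disjoint open sets of measure at least $\theta-3\kappa$ and $1-\theta-3\kappa$. Fill each of these sets, up to measure $\kappa$, with finitely many disjoint cubes. On the cubes add copies of fields that are optimal up to $\kappa$ for $M(z_1)$ and $M(z_2)$, respectively. This shows
\[
M(z)\le\theta M(z_1)+(1-\theta)M(z_2)+C\kappa
\]
with $C$ independent of $\kappa$, and the claim follows.

An affine function that supports $M$ at a point of $S$ lies below $L$ on $S$. Outside $S$, the function $L$ is finite only at $(0,0)$ and $(1,0)$, and $\rho\mapsto L(\rho,0)$ is continuous on $[0,1]$. The affine function therefore lies below $L$ everywhere. Hence $M\le L^{**}$ on $S$.

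Fix $\kappa>0$ again. For each $z$ in the range of $Z$, choose a competitor $\Phi^z$ for $M(z)$ with cost at most $L^{**}(z)+\kappa$. There is an open ball $B_z$ around $z$ such that, for all $z'\in B_z$ and $y\in Y$,
\[
z'+\Phi^z(y)\in S,\qquad L(z'+\Phi^z(y))\le L(z+\Phi^z(y))+\kappa,\qquad L^{**}(z)\le L^{**}(z')+\kappa .
\]
Finitely many of these balls cover the range of $Z$. For large $k$, the field $Z$ maps each cube of the grid of mesh $1/k$ that is contained in $\Omega_T$ into one of them, say $B_z$. Let $\Phi_k$ be the copy of $\Phi^z$ on such a cube, and zero elsewhere. The fields $\Phi_k$ are uniformly bounded. They have mean zero on each cube, being divergence-free and compactly supported there. Thus $\Phi_k\rightharpoonup0$. The uncovered part of $\Omega_T$ has vanishing measure as $k\to\infty$, so the assertion holds once $3\kappa|\Omega_T|\le\eta$.
\end{proof}

\noindent We can now prove the main result.

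\begin{thm}[$\Gamma$-convergence]\label{t:gamma}
Assume \ref{a:H} and \ref{a:data}. As $\sigma\to0$, the functionals $I_\sigma$ $\Gamma$-converge to $I_0$ with respect to weak convergence in $X$. That is:
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_k\searrow0$ and $(\rho_k,j_k)\rightharpoonup(\rho,j)$, then $I_0(\rho,j)\le\liminf_kI_{\sigma_k}(\rho_k,j_k)$.
\item For every $(\rho,j)\in X$ there are $(\rho_\sigma,j_\sigma)\rightharpoonup(\rho,j)$ with $\limsup_{\sigma\to0}I_\sigma(\rho_\sigma,j_\sigma)\le I_0(\rho,j)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may assume that the costs are finite and converge. The traces of $\rho_k$ lie in $[0,1]$. Along a subsequence, $\beta\rho_k$ therefore converges weakly-$*$ in $L^\infty(\Sigma)$ to some $g$ with $0\le g\le\beta$. For smooth $\psi$,
\[
\eps_k\iQ\nabla\rho_k\cdot\nabla\psi=\eps_k\iS\rho_k\nabla\psi\cdot n-\eps_k\iQ\rho_k\Delta\psi\longrightarrow0 .
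\]
So \eqref{e:weak} passes to the limit and gives \eqref{e:weak0}. The integral of $L^{**}$ is convex and, by Fatou's lemma, lower semicontinuous on $X$. Hence it is weakly lower semicontinuous. Since $L\ge L^{**}$, assertion (i) follows.

(ii) We may assume $I_0(\rho,j)<\infty$. Choose fields $\Psi_i$ with $|\Psi_i|\le1$ whose span is dense in $X$, and put
\[
D(Z,Z')=\sum_{i\ge1}2^{-i}\Big|\iQ(Z-Z')\cdot\Psi_i\Big| .
\]
This distance is bounded by the $L^1$ distance, and it metrizes weak convergence on bounded subsets of $X$. Fix $\eta\in(0,1)$. Adding one of the fields $\Phi_k$ to $Z$ does not change $R(Z,b)$. Lemmas \ref{l:smooth} and \ref{l:laminate} thus provide smooth maps $Z=(r,J):\overline{\Omega_T}\to S$ and $b:\overline{\Omega_T}\to(0,1)$ with
\[
D(Z,(\rho,j))\le\eta,\qquad R(Z,b)\le\eta,\qquad\iQ L(Z)\le I_0(\rho,j)+\eta .
\]

Next we insert the layer at the boundary. For $\chi\in C_c^\infty(\Omega;[0,1])$ let
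\[
\rho^*=r+(1-\chi)(b-r),\qquad Z^*=(\rho^*,J).
\]
Then $\rho^*=b$ on $\Sigma$, and $\rho^*$ takes values in a compact subset of $(0,1)$ that does not depend on $\chi$. Since $\chi$ does not depend on $t$, both $\rho^*-r$ and $\partial_t(\rho^*-r)$ are bounded independently of $\chi$ and vanish where $\chi=1$. If $\{\chi\ne1\}$ has sufficiently small measure, then
\[
D(Z^*,(\rho,j))\le2\eta,\qquad R(Z^*,\rho^*)\le2\eta,\qquad\iQ L(Z^*)\le I_0(\rho,j)+2\eta .
\]

With $Z^*$ fixed, define the control
\[
w_\sigma=\frac{J+\eps\nabla\rho^*}{\sqrt{H(\rho^*)}} .
\]
Let $\rho_\sigma$ be its state from Lemma \ref{l:state}, and let $j_\sigma=\sqrt{H(\rho_\sigma)}\,w_\sigma$. The function $\rho^*$ solves \eqref{e:perturbed} with $f=\partial_t\rho^*+\Div J$ and $h=\beta\rho^*-J\cdot n$. By \eqref{e:L1},
\begin{equation}\label{e:close}
\max_t\|\rho_\sigma(t)-\rho^*(t)\|_{L^1(\Omega)}\le2\eta\qquad\text{for every }\sigma>0 .
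\end{equation}
As $\sigma\to0$, $|w_\sigma|^2$ converges uniformly to $K(J,\rho^*)$. Hence there is $\sigma_\eta>0$ such that, for $\sigma\le\sigma_\eta$,
\[
\eps\|\nabla\rho^*\|_{L^1}\le\eta\qquad\text{and}\qquad\frac12\iQ\big(|w_\sigma|^2+E(\rho^*)\big)\le I_0(\rho,j)+3\eta .
\]
In particular $\|w_\sigma\|_{L^2}\le C$, with $C$ independent of $\eta$. For these $\sigma$ we obtain
\begin{align*}
I_\sigma(\rho_\sigma,j_\sigma)&\le I_0(\rho,j)+3\eta+\frac12\iQ|E(\rho_\sigma)-E(\rho^*)|,\\
\|j_\sigma-J\|_{L^1}&\le\big\|\sqrt{H(\rho_\sigma)}-\sqrt{H(\rho^*)}\big\|_{L^2}\|w_\sigma\|_{L^2}+\eta\le C\sqrt{2\eta T\Lip(H)}+\eta .
\end{align*}
By \eqref{e:close} and the uniform continuity of $E$, the integral in the first line tends to zero with $\eta$, uniformly in $\sigma$. The second line and \eqref{e:close} show that $D((\rho_\sigma,j_\sigma),(\rho,j))=O(\sqrt\eta)$. Finally let $\eta=\eta(\sigma)\to0$ so slowly that $\sigma\le\sigma_{\eta(\sigma)}$. The resulting family is bounded in $X$ by \eqref{e:coercive}, and it satisfies (ii).
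\end{proof}

\begin{thm}[Existence and convergence of minimizers]\label{t:exist}
Assume \ref{a:H} and \ref{a:data}.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma\ge0$ the functional $I_\sigma$ has a minimizer $(\rho^\sigma,j^\sigma)$, and $m_\sigma\to m_0$ as $\sigma\to0$. Any family of minimizers is bounded in $X$, its weak cluster points as $\sigma\to0$ minimize $I_0$, and
\begin{equation}\label{e:contact}
\iQ(L-L^{**})(\rho^\sigma,j^\sigma)\longrightarrow0\qquad\text{as }\sigma\searrow0 .
\end{equation}
\item Let $H$ be concave and $E$ convex on $[0,1]$, at least one of them strictly. Then the minimizer is unique for every $\sigma\ge0$, and $(\rho^\sigma,j^\sigma)\rightharpoonup(\rho^0,j^0)$. If $E$ is strictly convex, the convergence is strong in $X$.
\end{enumerate}
\end{thm}

\begin{proof}
We start with an observation. Let $\rho_k\to\rho$ strongly in $L^2$, and let $j_k=\sqrt{H(\rho_k)}\,w_k\rightharpoonup j$ with $|w_k|^2=K(j_k,\rho_k)$. Every weak cluster point $w$ of $(w_k)$ satisfies $j=\sqrt{H(\rho)}\,w$. Consequently
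\begin{equation}\label{e:lsc}
\iQ L(\rho,j)\le\liminf_k\iQ L(\rho_k,j_k).
\end{equation}

(i) The choice $j=0$ gives $m_\sigma\le\frac12|\Omega_T|\max E$ for all $\sigma\ge0$, so \eqref{e:coercive} yields the uniform bound. For $\sigma>0$ we argue as in \cite{BDMW}. The densities of a minimizing sequence are bounded in $V$, hence relatively compact in $L^2$. The constraint is linear, and \eqref{e:lsc} gives a minimizer. By Theorem \ref{t:gamma}(ii), $\limsup m_\sigma\le m_0$. If minimizers converge weakly to $(\rho,j)$ along $\sigma_k\searrow0$, the proof of Theorem \ref{t:gamma}(i) gives
\[
m_0\le I_0(\rho,j)\le\liminf_k\iQ L^{**}(\rho^{\sigma_k},j^{\sigma_k})\le\liminf_km_{\sigma_k}\le m_0 .
\]
Every sequence has such a subsequence, so all assertions of (i) follow.

(ii) Now $K$ is convex, $L=L^{**}$, and the admissible sets are convex. For two minimizers $(\rho_1,j_1)$ and $(\rho_2,j_2)$, the midpoint inequalities for $K$ and $E$ are equalities almost everywhere. Where $\rho_1=\rho_2$, this forces $j_1=j_2$. That settles the case of strictly convex $E$. If $H$ is strictly concave, equality at a point with $\rho_1\ne\rho_2$ forces $j_1+j_2=0$, and then $j_1=j_2=0$. Thus $j_1=j_2$ almost everywhere, and the state equation gives $\rho_1=\rho_2$. Weak convergence follows from (i).

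The integrals of $K$ and of $E$ are both weakly lower semicontinuous, and their sum converges. So each of them converges. It follows that
\[
\limsup_{\sigma\to0}\iQ\Big(\frac{E(\rho^\sigma)+E(\rho^0)}2-E\Big(\frac{\rho^\sigma+\rho^0}2\Big)\Big)\le0 .
\]
For strictly convex $E$ this implies $\rho^\sigma\to\rho^0$ in measure, hence in $L^2$. A weak cluster point $w$ of the controls $w^\sigma$ then satisfies $\|w\|_{L^2}^2\ge\iQ K(j^0,\rho^0)=\lim\|w^\sigma\|_{L^2}^2$. It is therefore a strong cluster point, and $j^\sigma\to j^0$ in $L^2$.
\end{proof}

\begin{rem}
For $H=\rho(1-\rho)^2$ and $E=\alpha\rho$, formulas \eqref{e:hughes} and \eqref{e:contact} give
\[
\iint_{\{\rho^\sigma\ge1/2+\delta\}}K(j^\sigma,\rho^\sigma)\longrightarrow0\qquad\text{for every }\delta>0 .
\]
Asymptotically, an optimal crowd does not walk at densities above $1/2$, however dense it is at the start.
\end{rem}

\subsection{The Cost of Noise at a Binding Door}
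We now write $m_\sigma(\rho_0,\beta)$, or just $m_\sigma(\beta)$, to display the data. We call the capacity \emph{binding} if enlarging it lowers the optimal cost, that is, if $m_0(\lambda\beta)<m_0(\beta)$ for some $\lambda>1$. The first step is to construct a multiplier for the constraint $g\le\beta$.

\begin{prop}\label{p:toll}
Assume \ref{a:H} and \ref{a:data}, let $E$ be Lipschitz, and set $\Lambda=T\Lip(E)/2$. For all $\sigma\ge0$ and all data $(\rho_0',\beta')$ satisfying \ref{a:data},
\begin{equation}\label{e:lip}
|m_\sigma(\rho_0,\beta)-m_\sigma(\rho_0',\beta')|\le\Lambda\big(\|\rho_0-\rho_0'\|_{L^1(\Omega)}+\|\beta-\beta'\|_{L^1(\Sigma)}\big).
\end{equation}
Moreover, there is a measurable $\pi:\Sigma\to[0,\Lambda]$ such that every $0$-admissible pair with outflow $g$ satisfies
\begin{equation}\label{e:toll}
I_0(\rho,j)\ge m_0+\iS\pi\,(\beta-g).
\end{equation}
If the capacity is binding, then $\iS\pi\beta>0$.
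\end{prop}

\begin{proof}
Let $\sigma>0$, and use the same control $w$ for both sets of data. The state $\rho'$ for the second set solves \eqref{e:perturbed} with $f=0$ and $h=(\beta-\beta')\rho'$. Taking $w$ optimal for either set, we get \eqref{e:lip} from \eqref{e:L1}. The case $\sigma=0$ follows from Theorem \ref{t:exist}.

The function $\beta'\mapsto m_0(\beta')$ is convex and nonincreasing on the nonnegative elements of $L^\infty(\Sigma)$. Its infimal convolution with $\Lambda\|\cdot\|_{L^1}$ is a convex $\Lambda$-Lipschitz extension to $L^1(\Sigma)$. Let $-\pi\in L^\infty(\Sigma)$ be a subgradient of the extension at $\beta$. Then $|\pi|\le\Lambda$ and
\[
m_0(\beta')\ge m_0(\beta)+\iS\pi\,(\beta-\beta')\qquad\text{for all bounded }\beta'\ge0 .
\]
Monotonicity gives $\pi\ge0$. A pair with outflow $g$ is admissible for the capacity $\beta'=g$, which proves \eqref{e:toll}. The choice $\beta'=\lambda\beta$ proves the last assertion.
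\end{proof}

\noindent Let $U:[0,1]\to[0,\infty]$ be the entropy defined by $U''=1/H$ and $U(1/2)=U'(1/2)=0$. We need one more assumption:
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{a:ent} $E$ is Lipschitz, $U(\rho_0)\in L^1(\Omega)$, and $H(r)\ge c_0r^2$ on $[0,1/2]$ for some $c_0>0$.
\end{enumerate}
For $H=\rho(1-\rho)$ the entropy is bounded. For $H=\rho(1-\rho)^2$ the condition on $\rho_0$ means $\log(1-\rho_0)\in L^1(\Omega)$. Define
\begin{equation}\label{e:omega}
\Theta(b)=\int_{1/2}^{\max\{b,1/2\}}\frac{dr}{H(r)},\qquad\omega(\eps)=\min_{0\le b\le1}\big(1-b+\eps\,\Theta(b)\big).
\end{equation}
If $b$ is the density at the door, then $1-b$ is the unused fraction of the capacity, and $\eps\Theta(b)$ measures the work needed to hold this density against diffusion. Since $H$ is Lipschitz and $H(1)=0$, we have $\Theta(b)\to\infty$ as $b\to1$. Hence $\omega(\eps)\to0$ and $\omega(\eps)/\eps\to\infty$ as $\eps\to0$. If $H(r)$ is comparable to $(1-r)^\gamma$ near $r=1$, minimizing in $b$ gives
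\begin{equation}\label{e:orders}
\omega(\sigma^2/2)\asymp\begin{cases}\sigma^2\log(1/\sigma)&\text{if }\gamma=1,\\ \sigma^{2/\gamma}&\text{if }\gamma>1.\end{cases}
\end{equation}

\noindent The next lemma expands the kinetic cost around the total flux, a device known from the Schr\"odinger problem, cf. \cite{CGP}. Boundary costs of a similar entropic type occur in the large deviations of open exclusion processes \cite{BD}.

\begin{lemma}\label{l:entropy}
Assume \ref{a:H}--\ref{a:ent}. Let $\sigma>0$, let $(\rho,j)$ be $\sigma$-admissible, and set $J=j-\eps\nabla\rho$. Then $(\rho,J)$ is $0$-admissible with outflow $\beta\rho$, and
\[
\iQ L(\rho,J)+\frac\eps2\iS\beta\,\Theta(\rho)\le I_\sigma(\rho,j)+C_0\eps,\qquad C_0=\int_\Omega U(\rho_0)+\frac1{c_0}\iS\beta .
\]
\end{lemma}

\begin{proof}
Admissibility follows from \eqref{e:weak}. Define $U_k$ and $\Theta_k$ like $U$ and $\Theta$, with $H_k=H+1/k$ in place of $H$. Then $0\le U_k\le U$ and $bU_k'(b)\ge\frac12\Theta_k(b)-1/c_0$ on $[0,1]$. For $b<1/2$ the last inequality uses $H(r)\ge c_0r^2$. Testing \eqref{e:weak} with $U_k'(\rho)$ gives
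\[
\iQ\frac{J\cdot\nabla\rho}{H_k(\rho)}=\int_\Omega\big(U_k(\rho(T))-U_k(\rho_0)\big)+\iS\beta\rho\,U_k'(\rho)\ge\frac12\iS\beta\,\Theta_k(\rho)-C_0 .
\]
On the other hand,
\[
K(j,\rho)\ge\frac{|J+\eps\nabla\rho|^2}{H_k(\rho)}\ge\frac{|J|^2}{H_k(\rho)}+2\eps\frac{J\cdot\nabla\rho}{H_k(\rho)} .
\]
We integrate, combine the two estimates, and let $k\to\infty$ by monotone convergence.
\end{proof}

\begin{thm}[Lower bound for the cost of noise]\label{t:rate}
Assume \ref{a:H}--\ref{a:ent}, and let $\pi$ be as in Proposition \ref{p:toll}. For every $\sigma>0$,
\[
m_\sigma-m_0\ge\omega(\eps)\iS\beta\min\{\pi,1/2\}-C_0\eps .
\]
If the capacity is binding, there is $c_1>0$ such that $m_\sigma-m_0\ge c_1\,\omega(\sigma^2/2)$ for all small $\sigma$.
\end{thm}

\begin{proof}
Apply Lemma \ref{l:entropy} to a minimizer $(\rho,j)$ of $I_\sigma$, and then \eqref{e:toll} to $(\rho,J)$. This gives
\[
m_\sigma+C_0\eps\ge m_0+\iS\beta\Big(\pi(1-\rho)+\frac\eps2\Theta(\rho)\Big).
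\]
The expression in parentheses is at least $\min\{\pi,1/2\}\,\omega(\eps)$. For a binding capacity we have $\iS\beta\min\{\pi,1/2\}>0$, and $\eps=o(\omega(\eps))$.
\end{proof}

\begin{rem}
Slow doors are binding. Let $E=\alpha\rho$ with $\alpha>0$, let $\rho_0$ take values in a compact subset of $(0,1)$, and let $\beta_1=\beta_1(x)\ge0$ be bounded with $\kappa=|\Omega|^{-1}\int_{\partial\Omega}\beta_1>0$. Solve $\Delta u=\kappa$ in $\Omega$ with $\nabla u\cdot n=\beta_1$. For small $s>0$ the pair $(\rho_0-s\kappa t,s\nabla u)$ is $0$-admissible for the capacity $\beta_1$. Compared with $m_0(0)=\frac{\alpha T}2\int_\Omega\rho_0$, it saves running cost of order $s$ and spends kinetic cost $O(s^2)$. Hence $m_0(\beta_1)<m_0(0)$. By \eqref{e:lip}, $m_0(\beta_1)<m_0(\mu\beta_1)$ for all small $\mu>0$, so the capacity $\mu\beta_1$ is binding. For such data and the Hughes mobility we conclude that $m_\sigma-m_0\ge c\,\sigma$ for some $c>0$ and all small $\sigma$, in every domain.
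\end{rem}

\section{Explicit Solutions in a Corridor}\label{s:corridor}

\noindent Let $\Omega=(0,1)$, with a wall at $x=0$ and a door of constant rate $\beta>0$ at $x=1$. Let $\rho_0\equiv a\in(0,1)$ and put $v=\beta/a$. We suppose that there are $p,q>0$ with
\begin{equation}\label{e:corridor}
E(0)=0,\quad E(r)\ge2qr+p^2H(r)\ \text{ on }[0,1],\quad L^{**}(a,\beta)=qa+p\beta,\quad T>\frac1v+\frac pq .
\end{equation}

\begin{lemma}\label{l:block}
Under \eqref{e:corridor}, the moving block $\bar\rho=a\mathbf 1_{\{x>vt\}}$, $\bar\jmath=v\bar\rho$ minimizes $I_0$, and $m_0=(qa+p\beta)/(2v)$. Every minimizer satisfies $L^{**}(\rho,j)=q\rho+pj$ almost everywhere in $(0,1/v)\times\Omega$.
\end{lemma}

\begin{proof}
The block is admissible, with outflow $\beta$ at $x=1$ until time $1/v$. It occupies a region of area $1/(2v)$, so it has the stated cost. From $K(j,\rho)\ge2pj-p^2H(\rho)$ and \eqref{e:corridor} we get $L^{**}(\rho,j)\ge\max\{0,q\rho+pj\}$. The Lipschitz function
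\[
\phi(t,x)=\min\{0,\ p(x-1)+q(t-1/v)\}
\]
vanishes at $t=T$. By \eqref{e:weak0}, every admissible pair satisfies
\begin{align*}
I_0(\rho,j)\ge\iQ(\rho\,\partial_t\phi+j\,\partial_x\phi)&=-a\int_0^1\phi(0,x)\,dx+\int_0^Tg(t,1)\phi(t,1)\,dt\\
&\ge a\Big(\frac p2+\frac qv\Big)-\frac{\beta q}{2v^2}=\frac{qa+p\beta}{2v}.
\end{align*}
For a minimizer the first inequality is an equality. Since $\phi<0$ for $t<1/v$, the last assertion follows.
\end{proof}

\subsection{Nonexistence without relaxation}
For $\sigma>0$, minimizers exist without concavity of $H$. The following example shows that this fails for $\sigma=0$ if $L$ is kept as the cost.

\begin{prop}
Consider the corridor with $H(r)=4r^2(1-r)$ on $[0,1]$ and $E(r)=\alpha r$. Let $a<1/2$, $v^2<\alpha$ and $T>1/v+2v/(\alpha-v^2)$. Then the infimum of $\iQ L$ over the $0$-admissible pairs equals $m_0$ and is not attained. Along no sequence $\sigma\searrow0$ do optimal densities converge strongly in $L^2(\Omega_T)$.
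\end{prop}

\begin{proof}
We have $\hat H(r)\le r$, with equality on $[0,1/2]$. So \eqref{e:corridor} holds with $p=v$ and $q=(\alpha-v^2)/2$. For $\rho>0$,
\[
L^{**}(\rho,j)-q\rho-vj\ge\frac{(j-v\rho)^2}{2\rho},
\]
and finite cost requires $j=0$ where $\rho=0$. By Lemma \ref{l:block}, every minimizer of $I_0$ has $j=v\rho$ for $t<1/v$. Given $f\in C_c^\infty((0,1/v)\times\Omega)$, insert $\psi(t,x)=-\int_0^\infty f(t+s,x+vs)\,ds$ in \eqref{e:weak0}. The boundary term vanishes, so $\iQ\rho f$ is determined by $\rho_0$. Thus every minimizer agrees with the block for $t<1/v$. As $H(a)<\hat H(a)$, every minimizer of $I_0$ has $\iQ L>m_0$.

Assumption \ref{a:ent} holds. By Lemma \ref{l:entropy}, the infimum in question lies between $m_0$ and $m_\sigma+C_0\eps$, and so it equals $m_0$. A pair attaining it would minimize $I_0$ and have $\iQ L=m_0$, which is impossible. If optimal densities converged strongly, then Theorem \ref{t:exist} and \eqref{e:lsc} would produce such a pair.
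\end{proof}

\subsection{Sharpness of the lower bound}

\begin{prop}\label{p:sharp}
Let $H$ satisfy \ref{a:H} and $\liminf_{r\searrow0}H(r)/r>0$. Let $p,q>0$, and let $E$ be Lipschitz with $E(r)\ge2qr+p^2H(r)$ on $[0,1]$ and equality at $r=0$ and $r=a$. Let $\beta=pH(a)$ and $T>1/v+p/q$. Then there are $c_1,c_2>0$ such that the corridor problem satisfies
\[
c_1\,\omega(\sigma^2/2)\le m_\sigma-m_0\le c_2\,\omega(\sigma^2/2)\qquad\text{for all small }\sigma>0 .
\]
\end{prop}

\begin{proof}
We have $qa+p\beta\le L^{**}(a,\beta)\le L(a,\beta)=qa+p\beta$, so \eqref{e:corridor} holds. For $\lambda\ge1$, the block with speed $\lambda v$ shows that $m_0(\lambda\beta)\le L(a,\lambda\beta)/(2\lambda v)$. At $\lambda=1$ the right-hand side equals $m_0$ and has derivative $-qa/(2v)<0$. The capacity is therefore binding, and Theorem \ref{t:rate} gives the lower bound.

For the upper bound, let $b$ attain the minimum in \eqref{e:omega}. Then $b<1$ and $b\to1$ as $\eps\to0$. Put
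\[
\ell=\frac{\eps(b-a)}{b\beta},\qquad t_1=\frac{1-\ell-\eps}{bv}.
\]
For small $\eps$ we have $b>\max\{a,1/2\}$, $0<\ell\le\eps/\beta$ and $0<t_1<T$. Let $\chi(z)=\min\{z_+^2,1\}$. For $t\le t_1$ define
\[
\rho=a\chi\Big(\frac{x-bvt}\eps\Big)+\frac{b\beta}\eps(x-1+\ell)_+,\qquad J=b\beta\,\chi\Big(\frac{x-bvt}\eps\Big),\qquad j=J+\eps\,\partial_x\rho .
\]
Then $\partial_t\rho+\partial_xJ=0$, $J(t,0)=0$ and $J(t,1)=b\beta=\beta\rho(t,1)$. For $t>t_1$ we continue with the solution of \eqref{e:weak} for $j=0$. The resulting pair is $\sigma$-admissible for an initial datum at $L^1$ distance at most $\eps+\ell$ from $a$.

We estimate its cost region by region. For $t\le t_1$, the empty region $x<bvt$ costs nothing. On the ramp $bvt<x<bvt+\eps$ we have $\rho=az^2$ and $j=b\beta z^2+2az$, where $z=(x-bvt)/\eps$. Since $H(r)/r$ is bounded below on $(0,a]$, the function $L$ is bounded there, and the ramp costs $O(\eps)$. The plateau $bvt+\eps<x<1-\ell$ costs at most
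\[
\frac{L(a,b\beta)}{2bv}\le\frac{m_0}b\le m_0+2m_0(1-b).
\]
In the layer at the door we have $j=2b\beta$ and $\partial_x\rho=b\beta/\eps$. Hence
\[
\int_{1-\ell}^1L(\rho,j)\,dx=2b\beta\eps\int_a^b\frac{dr}{H(r)}+O(\eps)\le C\eps\,(1+\Theta(b)).
\]
After time $t_1$ the mass is at most $\eps+\ell$. As $E(r)\le\Lip(E)\,r$, the remaining cost is $O(\eps)$. Summing up and correcting the initial datum by \eqref{e:lip}, we find
\[
m_\sigma\le m_0+C\big(1-b+\eps\Theta(b)+\eps\big)\le m_0+c_2\,\omega(\eps).\qedhere
\]
\end{proof}

\noindent For every mobility in Proposition \ref{p:sharp} one may take $E(r)=2qr+p^2H(r)$. By \eqref{e:orders}, the error then has exact order $\sigma^2\log(1/\sigma)$ for $H=\rho(1-\rho)$ and exact order $\sigma$ for $H=\rho(1-\rho)^2$. If $H(r)\le r$ and $H(a)=a$, the linear cost $E(r)=\alpha r$ with $\alpha>v^2$ is also allowed, with $p=v$ and $q=(\alpha-v^2)/2$. Since $\gamma$ in \eqref{e:orders} can be arbitrarily large, no power of $\sigma$ is a rate of convergence for all mobilities satisfying \ref{a:H}.

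\section*{Conclusion}

\noindent For Lipschitz mobilities that are positive exactly between vacuum and the maximal density, the existence theory of \cite{BDMW} extends to zero noise with open doors. The inviscid problem selected by vanishing viscosity has a convexified cost and a capacity constraint at the doors. Under \ref{a:ent}, a binding capacity limits the speed of convergence of the optimal values, in a way that depends on how the mobility vanishes in a fully packed crowd.

\noindent Some questions remain. The upper bound of order $\omega$ is proved only for the corridor, and for general data the formation of fine layers in the interior may contribute a larger error. Mobilities without a maximal density are not covered. It would also be useful to know which stop-and-go pattern the viscous minimizers choose for the Hughes mobility.

\end{document}
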